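# Soft Ranking and the Price of Separating Prediction from Coding

Claude

*Autonomous unpublished manuscript*

*Keywords: universal coding, prediction, ranking, individual sequences, context-tree weighting*

**Abstract.** Many lossless compressors have two separate parts: a front end, which replaces each symbol by a prediction error or a rank, and a back end, which models and encodes the result. Weinberger and Seroussi showed that, for an ergodic tree source of bounded depth, learning the ranks adds only a constant to the expected code length. They cautioned that such a scheme may lose the optimality that context-tree weighting has on individual sequences. Can the front end be designed once, without regard to the back end, when nothing is assumed about the data?

We determine the order of the price of this separation for every family of relabelings of a finite alphabet. The front end competes with finitely many reference rules, and the back end uses one distribution for the residuals. When there are more rules than relabelings, the price is linear in the length $n$ unless the family consists of all rankings within fixed groups of symbols. In particular, it is linear for prediction of non-binary symbols. For ranking, hard decisions cost $\Theta(\sqrt n)$, whereas soft decisions cost a constant: one front end, which outputs a distribution over ranks, is within a constant of every rule, for all residual distributions at once and on every sequence. Followed by context-tree weighting, it attains pointwise the model cost of permutation-minimal trees of bounded depth. No hard ranker does so, even for binary trees of depth one.

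## 1 Introduction

A lossless image coder seldom models its samples directly. It subtracts a predicted value and hands the error to a context modeler [1]. The two stages are usually developed separately, on the understanding that a good predictor is good for whatever coder follows it.

Weinberger and Seroussi [2] asked how the two stages interact. They viewed prediction as a context-dependent relabeling of the alphabet, and extended it to *ranking*, in which every relabeling is allowed. Contexts whose distributions agree after sorting can then share their parameters. For an ergodic tree source over $\alpha$ symbols with a known depth bound, their scheme has expected redundancy at most $\frac12k'(\alpha-1)\ln n+O(1)$, where $k'$ counts the leaves that remain after merging. This is the model cost prescribed by Rissanen's bound [3]. They noted that ranking could also precede context-tree weighting (CTW) [4], but that the guarantee of CTW for every individual sequence might then be lost.

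Two obstacles appear once the probabilistic assumption is dropped. First, the best relabeling may depend on the distribution that the back end will use, and this distribution depends on data not yet seen. Second, any sequential predictor makes on the order of $\sqrt n$ excess errors on some sequence [5, 6], which dwarfs a model cost of order $\ln n$. A joint mixture over predictors and residual distributions avoids both obstacles, but it gives up the separation, since each distribution has its own posterior over predictors.

In this paper, we determine when the obstacles can be overcome with the stages kept apart. A *hard* front end outputs one residual per symbol. A *soft* front end outputs a probability vector $r_t$ over residuals, and a back end with distribution $\theta$ pays $-\ln\langle r_t,\theta\rangle$. In simplified form, our main theorem gives one soft ranker such that, on every sequence,

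$$
-\sum_{t=1}^n\ln\langle r_t,\theta^\downarrow\rangle\le-\sum_{t=1}^n\ln\theta(f_t(x_t))+C(\alpha,N)\tag{1}
$$

for each of $N$ arbitrary predictors or rankers $f$ and for **every** distribution $\theta$. Here $\theta^\downarrow$ is $\theta$ sorted in decreasing order. The front end does not know $\theta$, and the constant depends on neither $\theta$ nor $n$. Both ranking and soft decisions are needed. For a fixed number of reference rules, larger than the number of relabelings available, the price of separation is as follows.

| Relabelings available (at least two) | Hard decisions | Soft decisions |
|---|---|---|
| All rankings within fixed groups of symbols | $\Theta(\sqrt n)$ | $O(1)$ |
| Any other family, including prediction for $\alpha\ge3$ | $\Theta(n)$ | $\Theta(n)$ |

Thus ranking, which [2] introduced as a generalization of prediction, is the only kind of front end that separates from the coder in this sense. We also settle the question about CTW. With soft ranks, the pointwise model cost is $\frac12k'(\alpha-1)\ln n+O(1)$. With any hard ranker, it is at least $(\frac34-o(1))\ln n$ in a case where the optimum is $\frac12\ln n$.

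The proofs draw on several ideas from online learning. For binary alphabets and $\theta$ bounded away from zero, (1) can be derived from regret bounds stated in terms of the learner's own variance [7, 8]. Paying for regret with a gain from Jensen's inequality is the mechanism of [9, 10]. Doubly stochastic matrices are used to learn permutations in [11]. Serving many losses at once through the minimax theorem goes back to Blackwell [12]. It is also the aim of omniprediction [13, 14], where a forecast is post-processed differently for each loss and the general regret is of order $\sqrt n$.

The new difficulty here is that a ranking solves $\alpha-1$ nested selection problems, and each must pay for its regret with its own variance. The bounds of [15, 16] give each of several objectives its own scale, but they carry a $\ln\ln n$ term, which Lemma 3 below avoids. Our converse uses the link between majorization and reflection groups [17, 18].

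The linear lower bounds concern back ends that fit one distribution to the residuals, as count-based coders do in each context. They are not claimed for back ends that track a changing distribution. Our constants are polynomial in $\alpha$ and $\ln N$ but large, and we make no claim of practical efficiency.

Section 2 defines two-stage codes and their price. Section 3 develops three properties of soft ranking. Section 4 describes the algorithm and presents the theorems.

## 2 Two-Stage Codes

Let $A$ be an alphabet of $\alpha\ge2$ symbols, and let $[\alpha]=\{1,\dots,\alpha\}$ be the alphabet of *residuals*. Code lengths are in nats. A *labeling* is a bijection $\pi:A\to[\alpha]$, identified with its permutation matrix. A front end has a family $\Pi$ of labelings at its disposal.

We call $\Pi$ a *ranking family* if there are partitions $\{A_i\}$ of $A$ and $\{B_i\}$ of $[\alpha]$ such that

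$$
\Pi=\{\pi:\pi(A_i)=B_i\text{ for all }i\}.
$$

Full ranking is the case of a single part. A predictor uses $\alpha$ labelings, one for each predicted value, and the predicted value receives residual $1$. For $\alpha\ge3$ this is never a ranking family, however the remaining errors are ordered. Indeed, a ranking family in which every symbol can receive residual $1$ has $\alpha!$ members.

There are $N$ *reference rules*. Before $x_t$ is read, each rule $f$ proposes a labeling $f_t\in\Pi$, known to both encoder and decoder. An *instance* consists of a sequence $x^n$ and these proposals, all arbitrary. Rule $f$, followed by a coder for the distribution $\theta$ on $[\alpha]$, has code length

$$
L_f(\theta)=-\sum_{t=1}^n\ln\theta(f_t(x_t)).
$$

A *soft front end* uses the past and the current proposals to choose a matrix $D_t$ in the convex hull of $\Pi$. Its output is the row $r_t=D_t(x_t,\cdot)$. Since $D_t$ is doubly stochastic, $D_t\theta$ is a probability distribution on $A$. Arithmetic coding with it has ideal length

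$$
L(\theta)=-\sum_{t=1}^n\ln\langle r_t,\theta\rangle .
$$

A *hard front end* chooses $D_t\in\Pi$, so that $r_t$ is a unit vector. It may use random bits that are shared with the decoder and independent of the instance.

The two prices of separation are

$$
\rho_n^{\rm soft}=\inf_{\text{front ends}}\ \sup_{\text{instances}}\ \sup_{f,\theta}\Big[\min_\sigma L(\theta\circ\sigma)-L_f(\theta)\Big],\tag{2}
$$

$$
\rho_n^{\rm hard}=\inf_{\text{front ends}}\ \sup_{\text{instances}}\Big[E\min_\theta L(\theta)-\min_{f,\theta}L_f(\theta)\Big].\tag{3}
$$

In (2), $\sigma$ ranges over the permutations of $[\alpha]$, and only pairs with $L_f(\theta)<\infty$ are considered. Definition (2) asks the front end to serve every $\theta$, up to the names of the residuals. Definition (3) only compares empirical entropies, which is a weaker demand.

The difference between the definitions is necessary. A soft front end could satisfy the weaker demand by doing all the modeling itself, with a point mass for $\theta$. For a hard front end the stronger demand is unreasonable, since a single wrong residual may have probability zero.

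## 3 Sequential Ranking with Soft Decisions

A full ranking decides, for each *cut* $j\in\{1,\dots,\alpha-1\}$, which $j$ symbols come first. For a doubly stochastic matrix $D$, let

$$
d_j(x)=\sum_{z\le j}D(x,z),\qquad v_j(x)=d_j(x)(1-d_j(x)).
$$

These are the mean and the variance of the decision to place $x$ among the first $j$ symbols. Our first lemma splits the excess code length among the cuts, and shows that variance earns a refund.

**Lemma 1.** *Let $\theta_1\ge\dots\ge\theta_\alpha>0$ and $b_j=\ln(\theta_j/\theta_{j+1})$. Let $r$ be a distribution on $[\alpha]$ with partial sums $d_j$, let $z\in[\alpha]$, and put $y_j=\mathbf 1\{z\le j\}$. Then*

$$
\ln\theta_z-\ln\langle r,\theta\rangle\le\sum_j\phi(b_j,y_j,d_j),\qquad\phi(b,y,d)=by-\ln\big(1+d(e^b-1)\big).\tag{4}
$$

*Moreover, for $b\ge0$, $y\in\{0,1\}$ and $d\in[0,1]$,*

$$
\phi(b,y,d)\le b(y-d)-\frac{b^2}{2+b}\,d(1-d),\qquad\phi(b,0,d)\le0,\qquad\phi(b,1,d)\le\ln\frac1d.\tag{5}
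$$

**Proof.** If $Z$ has law $r$, then $\theta_Z=\theta_\alpha\prod_je^{b_j\mathbf 1\{Z\le j\}}$. The factors are positive non-increasing functions of $Z$. By Chebyshev's association inequality, the mean of their product is at least the product of their means. This gives (4).

Put $s=1-e^{-b}$, so that $b=\sum_{i\ge1}s^i/i$. Then

$$
\begin{aligned}
\ln\big(1+d(e^b-1)\big)&=b-\sum_{i\ge1}\frac{(1-d)^is^i}{i}\\
&\ge b-(1-d)s-(1-d)^2(b-s)=bd+(b-s)d(1-d).
\end{aligned}
$$

Since $e^{-b}\ge(2-b)/(2+b)$, we have $b-s\ge b^2/(2+b)$. This proves the first bound in (5). The other two follow from $1+d(e^b-1)\ge\max\{1,de^b\}$. □

By (5), the excess number of misses at a cut should be at most of the order of the square root of the variance accumulated at that cut. However, the cuts may disagree: the best choice of one symbol need not belong to the best choice of two. The next lemma reconciles them for one step.

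Suppose that cut $j$ would like to select a random $j$-subset of $A$ which contains $x$ with probability $\mu_j(x)$. For $0<\epsilon_j\le1$, define

$$
a_j=\mu_j(1-d_j)+(1-\mu_j)d_j,\qquad\gamma_j=\mu_j-d_j+\epsilon_j(a_j-4\alpha v_j).\tag{6}
$$

All these quantities are functions of $x$. Notice that $1\ge a_j\ge\max\{|\mu_j-d_j|,v_j\}$.

**Lemma 2.** *For any weights $u_j\ge0$, there is a doubly stochastic $D$ such that $\sum_ju_j\gamma_j(x)\le0$ for every $x\in A$.*

**Proof.** Each $\gamma_j(x)$ is convex in $D$. By the minimax theorem, it suffices to find, for each distribution $p$ on $A$, a matrix $D$ with $E_p\gamma_j\le0$ for all $j$. Our $D$ will not depend on the $\mu_j$. Since $\gamma_j$ is affine in $\mu_j$, we may assume that $\mu_j$ is the indicator of a $j$-subset $S$.

Number the symbols so that $p_1\ge\dots\ge p_\alpha$. Call cut $j$ *close* if $p_j-p_{j+1}<\epsilon_j(p_j+p_{j+1})$. With $P_j$ the transposition of $j$ and $j+1$, take

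$$
D=I+\tfrac12\sum_{j\text{ close}}(P_j-I).
$$

This matrix is doubly stochastic, because each row is affected by at most two transpositions. If $j$ is not close, $d_j$ is the indicator of $[j]$. If $j$ is close, the only change is that $d_j(j)=d_j(j+1)=\frac12$.

Suppose first that $d_j$ is the indicator of $[j]$. Pair the symbols $i\in[j]\setminus S$ with the symbols $i'\in S\setminus[j]$. There are at most $\alpha/2$ pairs, and the contribution of a pair to $E_p[\mu_j-d_j+\epsilon_ja_j]$ is

$$
(1+\epsilon_j)p_{i'}-(1-\epsilon_j)p_i\le\epsilon_j(p_j+p_{j+1})-(p_j-p_{j+1}).
$$

This is non-positive when $j$ is not close, which settles that case.

When $j$ is close, each pair contributes at most $\epsilon_j(p_j+p_{j+1})$. Changing two values of $d_j$ to $\frac12$ adds at most $\frac12(p_j-p_{j+1})+\frac12\epsilon_j(p_j+p_{j+1})$. The total is therefore at most

$$
(\alpha/2+1)\epsilon_j(p_j+p_{j+1})\le\alpha\epsilon_j(p_j+p_{j+1})=4\alpha\epsilon_jE_pv_j.\qquad\square
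$$

It remains to choose the weights. A cut that has seen little activity has little refund to spend, so it must not be charged for the activity of other cuts.

**Lemma 3.** *There is a rule that chooses $u_t\in[0,\infty)^{\alpha-1}$ from $g_1,\dots,g_{t-1}$ with the following property. If $g_t\in[-1,1]^{\alpha-1}$ and $\langle u_t,g_t\rangle\le0$ for all $t$, then for all $j$ and $n$,*

$$
\sum_{t\le n}g_{t,j}\le2\alpha\Big(1+3\sum_{t\le n}|g_{t,j}|\Big)^{1/2}.
$$

**Proof.** For $\alpha=2$, take $u_t=1$. Otherwise, let

$$
\mathcal K=\{(s,s'):e^s+e^{s'}\le2e\}.
$$

This closed convex set contains $(0,0)$ and $(1,1)$, and its points have coordinates smaller than $2$. For $j<l$, let $\mathcal K_{jl}$ be its copy in the coordinate plane $(j,l)$.

We keep numbers $\tau_{jl}$, initially $1$, and replace $\tau_{jl}$ by $\tau_{jl}+|g_{t,j}g_{t,l}|/\tau_{jl}$ after step $t$. Thus $\tau_{jl}^2\le1+3\sum_t|g_{t,j}g_{t,l}|$. It therefore suffices to keep the running sum of the $g_t$ inside

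$$
\Omega=\sum_{j<l}\tau_{jl}\mathcal K_{jl}.
$$

The set $\Omega$ is convex, and decreasing a coordinate of a point keeps it in $\Omega$. It is also closed: its summands are bounded above, so a convergent sequence of sums has bounded terms.

Suppose that the running sum is in $\Omega$, as it is initially. Move from it in the direction $(1,\dots,1)$ to the last point $P$ of $\Omega$, and let $u\ne0$ be an outer normal at $P$. This is our choice of $u_t$.

Write $P=\sum P^{jl}$ with $P^{jl}\in\tau_{jl}\mathcal K_{jl}$. Each $P^{jl}$ maximizes $\langle u,\cdot\rangle$ over its own set. A non-zero linear function attains its maximum over $\mathcal K$ only if both its coefficients are positive. Hence all the $u_j$ are positive, and $P^{jl}$ is a boundary point with normal $(u_j,u_l)$.

Now let $\langle u,g\rangle\le0$ with $g\ne0$. Put $W=\sum_{g_l<0}u_l|g_l|$, so that $W>0$ and $W\ge\sum_{g_j>0}u_jg_j$. For each pair with $g_j>0>g_l$, form the vector in the plane $(j,l)$ with coordinates

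$$
h=g_j\,\frac{u_l|g_l|}W,\qquad h'=g_l\,\frac{u_jg_j}W.
$$

The sum of these vectors is at least $g$ in every coordinate. Each is orthogonal to $u$, and satisfies $|h|\le|g_j|$ and $|h'|\le|g_l|$.

Fix such a pair, and write $\tau$ for its parameter and $(s,s')$ for its summand of $P$. The weights $w=e^{s/\tau}/(2e)$ and $w'=e^{s'/\tau}/(2e)$ sum to one and satisfy $wh+w'h'=0$. Hence $wh^2+w'h'^2=|hh'|$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
e^{(s+h)/\tau}+e^{(s'+h')/\tau}\le2e\big(1+|hh'|/\tau^2\big)\le2e\cdot e^{\lambda/\tau},\qquad\lambda=|g_jg_l|/\tau.
$$

Thus $(s+h,s'+h')\in\tau\mathcal K+(\lambda,\lambda)\subseteq(\tau+\lambda)\mathcal K$. The sets of the remaining pairs only grow. Summing over the pairs, $P+g$ lies in the updated $\Omega$, and so does the new running sum. □

## 4 The Soft-Rank Algorithm

In this section we combine the three lemmas into a front end, called *Soft-Rank*, which may use any doubly stochastic matrix. It competes with *tests* $e=(f,B)$, where $f$ is a reference rule and $B$ is a non-empty proper subset of $[\alpha]$. The test belongs to cut $|B|$, and at time $t$ it selects the set $S_e=f_t^{-1}(B)$. Put

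$$
M=N2^\alpha,\qquad\Lambda=\alpha^2+\ln N,\qquad\Delta_0=10^6\alpha^4\Lambda,\qquad\delta=\frac1{M(\Delta_0+1)}.
$$

There are fewer than $M$ tests, and $\ln M\le\Lambda$. Steps 1–4 below are repeated for each symbol.

**Step 0.** Set $G_e=\Delta_e=0$ for each test and $\Gamma_j=40\alpha\Lambda$ for each cut.

**Step 1.** For each cut, let $\eta_j=\Lambda/\Gamma_j$. Give its tests probabilities $w_e$ proportional to $\exp(\eta_jG_e)$, and let $\mu_j(x)=\sum_ew_e\mathbf 1\{x\in S_e\}$.

**Step 2.** Obtain $u$ from the rule of Lemma 3. Obtain $D$ from Lemma 2, with $\epsilon_j=10\eta_j$.

**Step 3.** By Birkhoff's theorem, write $D$ as the mean of a random labeling $\pi$. For a test $e$ of cut $j$, exchange labels between $S_e\setminus\pi^{-1}([j])$ and $\pi^{-1}([j])\setminus S_e$, and let $D^e$ be the mean of the resulting labeling. Encode $x_t$ using the matrix

$$
\tilde D=D+\delta\sum_{e:\,\Delta_e\le\Delta_0}(D^e-D).
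$$

**Step 4.** Evaluate $d_j$, $v_j$, $a_j$ and $\gamma_j$ at $x_t$, using $D$. For each test $e$ of cut $j$, let $y_e=\mathbf 1\{x_t\in S_e\}$, add $|y_e-d_j|$ to $\Delta_e$, and add $y_e-d_j+\eta_j|y_e-d_j|$ to $G_e$. Add $\Lambda a_j$ to $\Gamma_j^2$. Pass the vector $\gamma/2$ to the rule of Lemma 3.

Since $\eta_j\le1/(40\alpha)$, we have $4\alpha\epsilon_j\le1$ and hence $|\gamma_j|/2\le a_j\le1$. Lemma 3 is therefore applicable. The algorithm is deterministic and does not use $n$. Step 3 serves only to make the guarantee uniform over distributions with very small entries.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance with $N$ rules proposing arbitrary labelings, every rule $f$ and every distribution $\theta$, Soft-Rank satisfies*

$$
L(\theta^\downarrow)\le L_f(\theta)+C\min\Big\{\alpha^5\Lambda^2,\ \ \alpha^2\Lambda\Big(\alpha+\ln\frac{\max\theta}{\min\theta}\Big)\Big\}.\tag{7}
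$$

The proof rests on the following lemma. For a test $e$ of cut $j$, let $R_e=\sum_t(y_e-d_j)$ and $V_j=\sum_tv_j$. Sums run over $t\le n$, and $\Delta_e$ denotes its final value.

**Lemma 4.** *For every test $e$ of cut $j$,*

$$
R_e+2\sqrt{\Lambda\Delta_e}\le400\alpha\Lambda+80\alpha\sqrt{\Lambda V_j}.
$$

**Proof.** We drop the index $j$ and write $\Gamma_t$ for the value of $\Gamma$ after step $t$, so that $\eta_t=\Lambda/\Gamma_{t-1}$. Consider the potential

$$
\frac1\eta\ln\operatorname*{avg}_e\exp(\eta G_e),
$$

where the average is over the tests of the cut. It is initially zero. By the power mean inequality, it does not increase when $\eta$ decreases.

Let $\xi_e$ be the increment of $G_e$ at some step. Then $\xi_e^2\le4|y_e-d|$ and $\sum_ew_e|y_e-d|=a$. For fixed $\eta$, the potential therefore grows by at most

$$
\sum_ew_e(\xi_e+\eta\xi_e^2)\le\mu-d+5\eta a=\gamma-5\eta a+40\alpha\eta v.
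$$

Consequently,

$$
G_e\le\frac{\ln M}{\eta_n}+\sum_t\gamma_t-5\sum_t\eta_ta_t+40\alpha\sum_t\eta_tv_t.\tag{8}
$$

We bound the four terms in turn.

- The first term is at most $\Gamma_n$.
- By Lemma 3 and $\alpha^2\le\Lambda$, we have $\sum\gamma_t\le4\alpha(1+3\sum a_t)^{1/2}\le7\Gamma_n$.
- We have $\sum\eta_ta_t=\sum(\Gamma_t^2-\Gamma_{t-1}^2)/\Gamma_{t-1}\ge2(\Gamma_n-\Gamma_0)$.
- Since $v_t\le a_t\le1$, we have $\Gamma_{t-1}^2\ge\Lambda(v_1+\dots+v_t)$, so $\sum\eta_tv_t\le2\sqrt{\Lambda V}$.

On the other hand, $G_e\ge R_e+\Lambda\Delta_e/\Gamma_n$. Thus (8) yields

$$
R_e+\Lambda\Delta_e/\Gamma_n+2\Gamma_n\le10\Gamma_0+80\alpha\sqrt{\Lambda V}.
$$

The inequality between the arithmetic and geometric means completes the proof. □

**Proof of Theorem 1.** By continuity, we may assume that $\theta$ is positive. Let $B_1\subset\dots\subset B_{\alpha-1}$ be the sets of most probable residuals under $\theta$, with $|B_j|=j$. Let $\tilde d_j$ be the partial sums of the row $\tilde D(x_t,\cdot)$. By Lemma 1,

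$$
L(\theta^\downarrow)-L_f(\theta)\le\sum_jU_j,\qquad U_j=\sum_t\phi(b_j,y_e,\tilde d_j),\qquad e=(f,B_j).
$$

We first bound the effect of Step 3. For a test $e'$ of cut $l$, the exchange alters the label of $x_t$ with probability $|y_{e'}-d_l|$. These probabilities sum to at most $\Delta_0+1$ over the times at which $e'$ takes part. Hence $\sum_t|\tilde d_j-d_j|\le1$ for every $j$.

By (5) and Lemma 4, and then maximizing over $V_j$,

$$
\begin{aligned}
U_j&\le b_j(R_e+2)-\frac{b_j^2}{2+b_j}V_j\\
&\le b_j\big(400\alpha\Lambda+2-2\sqrt{\Lambda\Delta_e}\big)+1600\alpha^2\Lambda(2+b_j)\\
&\le3200\alpha^2\Lambda+2b_j\big(1000\alpha^2\Lambda-\sqrt{\Lambda\Delta_e}\big).
\end{aligned}\tag{9}
$$

Since $\sum_jb_j=\ln(\max\theta/\min\theta)$, this proves the second bound in (7).

If $\Delta_e>\Delta_0$, then (9) gives $U_j\le3200\alpha^2\Lambda$. Otherwise, $e$ takes part in Step 3 at all times, so $\tilde d_j\ge\delta$ whenever $y_e=1$. On $[\delta,1]$, convexity gives $\ln(1/d)\le2(1-d)\ln(1/\delta)$. The last two bounds in (5) then yield

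$$
U_j\le2\ln(1/\delta)\sum_{t:\,y_e=1}(1-\tilde d_j)\le2(\Delta_0+1)\ln(1/\delta)=O(\alpha^4\Lambda^2).
$$

Summing over the cuts proves the first bound. □

Next, we show that neither the choice of ranking nor the use of soft decisions can be dispensed with.

**Theorem 2.** *Fix a family $\Pi$ with $|\Pi|\ge2$ and a number $N\ge2$ of rules, and let $n\to\infty$.*

*(a) If $\Pi$ is a ranking family, then $\rho_n^{\rm soft}=O(1)$ and $\rho_n^{\rm hard}=\Theta(\sqrt n)$. The lower bound holds even if $\min_\theta L(\theta)$ in (3) is replaced by the length of any uniquely decodable code for the residual sequence.*

*(b) If $\Pi$ is not a ranking family and $N>|\Pi|$, then $\rho_n^{\rm soft}=\Theta(n)$ and $\rho_n^{\rm hard}=\Theta(n)$.*

Part (b) uses a geometric lemma, whose proof is given in Appendix A. For a vector $p$ indexed by $A$, let $\pi p$ be the relabeled vector, indexed by $[\alpha]$. Given distributions $p_1,p_2$ on $A$, define

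$$
\mathcal Y=\tfrac12\operatorname{conv}(\Pi p_1)+\tfrac12\operatorname{conv}(\Pi p_2),\qquad\mathcal Q=\operatorname{conv}\bigcup_{\pi\in\Pi}\pi^{-1}\mathcal Y.
$$

Thus $\mathcal Y$ consists of the residual distributions obtainable from two equally frequent contexts.

**Lemma 5.** *If $\Pi$ is not a ranking family, there are $p_1,p_2$ for which $\mathcal Q$ has more than $|\Pi|$ vertices.*

**Proof of Theorem 2(a).** For the upper bounds, run a separate front end on each part $A_i$ with at least two symbols, and update it only when $x_t\in A_i$. All labelings in $\Pi$ send $x_t$ to the same part $B_i$, so the differences in (2) and (3) add over the parts. It therefore suffices to treat full ranking. The soft bound is then Theorem 1.

For the hard bound, draw the labeling at random so that its mean is the matrix $D$ of Step 2. Let $f$ be the best rule, let $n_z$ be its residual counts, and let $\theta(z)=(n_z+1)/(n+\alpha)$. Then $L_f(\theta)\le\min L_f+\alpha$. With the tests $e=(f,B_j)$ as before,

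$$
EL(\theta^\downarrow)-L_f(\theta)=\sum_jb_jR_e.
$$

We have

$$
V_j\le\sum_t(1-d_j)=R_e+\sum_t(1-y_e)\le R_e+\alpha(n+\alpha)\theta^\downarrow_{j+1}.
$$

Hence Lemma 4 implies $R_e\le C'\big(1+(n\theta^\downarrow_{j+1})^{1/2}\big)$, where $C'$ depends only on $\alpha$ and $N$. Now $b_j\le\ln(1/\theta^\downarrow_{j+1})\le\ln(n+\alpha)$, and $\sqrt s\,\ln(1/s)\le1$ on $(0,1]$. The sum is thus at most $O(\sqrt n)$.

For the lower bound, take $\pi,\pi'\in\Pi$ and a symbol $a$ with $\pi(a)\ne\pi'(a)$. At each time, toss a fair coin. On heads, two rules both propose $\pi$, and $x_t=a$. On tails, they propose $\pi$ and $\pi'$, and $x_t$ is uniform. Let $\theta$ be the average of the uniform distribution and the point mass at $\pi(a)$.

Given the past and the random bits of the front end, the next residual is distributed as a permutation of $\theta$. Any uniquely decodable code for the residuals therefore has expected length at least $nH(\theta)$.

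Both rules have $EL_f(\theta)=nH(\theta)$. The difference of their code lengths is a sum of $n$ i.i.d., centered, non-degenerate terms. The smaller of the two thus has mean at most $nH(\theta)-c\sqrt n$, with $c>0$, and some instance exhibits this gap. Finally, the Krichevsky–Trofimov (KT) code [19] has length at most $\min_\theta L(\theta)+O(\ln n)$, so the bound also applies to (3). □

**Proof of Theorem 2(b).** Clearly $\rho_n^{\rm hard}\le n\ln\alpha$. Averaging the proposals gives $\rho_n^{\rm soft}\le n\ln N$.

For the lower bounds, take $p_1,p_2$ from Lemma 5 and choose $|\Pi|+1$ vertices of $\mathcal Q$. They have the form

$$
\omega_i=\tfrac12\pi_i^{-1}(\pi_i'p_1+\pi_i''p_2),\qquad\pi_i,\pi_i',\pi_i''\in\Pi.
$$

Choose vectors $\ell_i$, with distinct entries summing to zero, such that $\omega_i$ is the unique maximizer of $\langle\cdot,\ell_i\rangle$ over $\mathcal Q$. For $y\in\mathcal Y$, put

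$$
\operatorname{gap}_i(y)=\langle\omega_i,\ell_i\rangle-\max_{\pi\in\Pi}\langle\pi^{-1}y,\ell_i\rangle\ge0.
$$

This vanishes only if $\omega_i$ is one of the at most $|\Pi|$ points $\pi^{-1}y$. By compactness, its average over $i$ is at least some $\delta_0>0$, for all $y$.

Fix a small $\beta>0$, and draw an index $J$ uniformly. The instance has three segments, of lengths $\beta n/2$, $\beta n/2$ and $(1-\beta)n$, up to rounding. In these segments, rule $i$ proposes $\pi_i'$, $\pi_i''$ and $\pi_i$, respectively. Given $J$, the symbols are independent, with respective laws $p_1$, $p_2$ and $q$, where $q$ is proportional to $\exp(\ell_J)$.

For any front end, hard or soft, replace each $r_t$ by its conditional mean given the past, $J$ and the random bits. This gives

$$
\bar r=\frac1n\sum_tr_t=\beta y+(1-\beta)y'+\zeta,\qquad y\in\mathcal Y,\quad y'\in\operatorname{conv}(\Pi q),\quad E|\zeta|=O(n^{-1/2}).
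$$

The point $y$ is determined in the first two segments, so it is independent of $J$.

Let $F$ be a continuous, symmetric, convex function on the simplex, which may depend on $J$. Suppose that it is differentiable at $q$, with gradient $\ell_J$ up to a constant vector. By convexity in $y'$ and by symmetry,

$$
\begin{aligned}
F(\beta y+(1-\beta)y')&\le\max_{\pi\in\Pi}F\big(q+\beta(\pi^{-1}y-q)\big)\\
&=F(q)+\beta\langle\omega_J-q,\ell_J\rangle-\beta\operatorname{gap}_J(y)+o(\beta),
\end{aligned}
$$

uniformly in $y$. Let $\bar r_J$ be the residual histogram of rule $J$. Its mean given $J$ is $\pi_J(\beta\omega_J+(1-\beta)q)$. By convexity, the conditional mean of $F(\bar r_J)$ is at least $F(q)+\beta\langle\omega_J-q,\ell_J\rangle$. Hence, for small $\beta$ and large $n$,

$$
E\big[F(\bar r_J)-F(\bar r)\big]\ge\beta\delta_0/2.\tag{10}
$$

For hard front ends, take $F=-H$. Since $\min_\theta L(\theta)=nH(\bar r)$, the claim follows from (10).

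For soft front ends, let $F(r)$ be the maximum of $\langle r,\ell'\rangle$ over the rearrangements $\ell'$ of $\ell_J$. Near $q$ this equals $\langle r,\ell_J\rangle$, because the entries of $q$ are distinct and ordered as those of $\ell_J$. Let $\theta$ be the rearrangement of $(1+\varepsilon\ell_J)/\alpha$ that is best for rule $J$. Expanding the logarithm,

$$
\min_\sigma L(\theta\circ\sigma)-L_J(\theta)=n\varepsilon\big[F(\bar r_J)-F(\bar r)\big]+O(n\varepsilon^2).
$$

For a small fixed $\varepsilon$, the claim again follows from (10). □

Finally, we return to the setting of [2]. A tree source $T$ of depth at most $m$ assigns to each context $w\in A^m$ a distribution $p(\cdot|w)$. Sequences start in a fixed context, and $P_T(x^n)$ is the product of the conditional probabilities. The *permutation-minimal tree* $T'$ is the smallest complete context tree whose leaves determine the sorted vector $p(\cdot|w)^\downarrow$. Let $k'$ be its number of leaves.

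Run one copy of Soft-Rank in each context $w\in A^m$, with a single reference rule that proposes a fixed labeling. The copies share no information. The back end is CTW of depth $m$, applied to the outputs $r_t$, with contexts taken from the original sequence. For a node $s$, let

$$
P_e(s)=\int\prod_{t:\ x_t\text{ occurs in context }s}\langle r_t,\theta\rangle\,\operatorname{Dir}(d\theta),
$$

where $\operatorname{Dir}$ is the Dirichlet$(\frac12,\dots,\frac12)$ law. For hard ranks, this is the usual KT estimator. Put $P_w(s)=P_e(s)$ at depth $m$. At other nodes, let $P_w(s)$ be the average of $P_e(s)$ and the product of $P_w$ over the children of $s$.

The value at the root is a mixture of sequential probability assignments, so it is itself one. Let $L_{\rm CTW}(x^n)$ be its negative logarithm.

**Theorem 3.** *(a) With Soft-Rank as the front end, for every $x^n$ and every tree source $T$ of depth at most $m$,*

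$$
L_{\rm CTW}(x^n)\le-\ln P_T(x^n)+\frac{k'(\alpha-1)}2\ln\Big(1+\frac n{k'}\Big)+C\alpha^{m+9},\tag{11}
$$

*where $C$ is an absolute constant.*

*(b) Let $\alpha=2$ and $m=1$. For every hard front end, there are $x^n$ and a source $T$ of depth at most one, with $k'=1$, such that*

$$
EL_{\rm CTW}(x^n)\ge-\ln P_T(x^n)+\big(\tfrac34-o(1)\big)\ln n.
$$

A mixture over all permutations in all contexts would also satisfy a bound of the form (11). The content of part (a) is that a two-stage scheme suffices, with a front end that knows neither $T'$ nor its parameters. Zero probabilities need no special treatment.

**Proof.** Apply Theorem 1 in each context, with $\Lambda=\alpha^2$. Encoding the outputs with the sorted vectors attached to the leaves of $T'$ then costs at most $-\ln P_T(x^n)+O(\alpha^{m+9})$.

Cover and Ordentlich [20] proved that, for any non-negative vectors $r_1,\dots,r_\nu$,

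$$
\max_\theta\prod_t\langle r_t,\theta\rangle\le2(\nu+1)^{(\alpha-1)/2}\int\prod_t\langle r_t,\theta\rangle\,\operatorname{Dir}(d\theta).
$$

Apply this at each leaf of $T'$. Since $T'$ has fewer than $2k'$ nodes, the root value is at least $2^{-2k'}$ times the product of $P_e$ over these leaves. Concavity of the logarithm and $k'\le\alpha^m$ give (11). Part (b) is proved in Appendix B. □

## A Appendix: Proof of Lemma 5

Suppose that $\mathcal Q$ has at most $|\Pi|$ vertices for all $p_1,p_2$. We show that $\Pi$ is a ranking family.

First, take $p_1=p_2=p$, with distinct entries. Then $\mathcal Q$ is the convex hull of the points $gp$, where $g$ ranges over $\mathcal G=\Pi^{-1}\Pi$. These points are distinct and lie on a sphere, so all are vertices. Hence $|\mathcal G|\le|\Pi|$, which forces $\mathcal G=\Pi^{-1}\pi$ for every $\pi\in\Pi$. Taking inverses gives $\mathcal G=\pi^{-1}\Pi$. It follows that $\mathcal G\mathcal G=\mathcal G$, so $\mathcal G$ is a group and $\Pi=\pi\mathcal G$. After renaming the residuals, we may assume that $\Pi=\mathcal G$, and then $\mathcal Q=\mathcal Y$.

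The rest is a version of the fact that finite groups inducing cone orderings are reflection groups [18]. Scaling $p_1$ and $p_2$ and adding constant vectors to them shows that our assumption holds for all real vectors.

For $p$ with distinct entries, $\operatorname{conv}(\mathcal Gp)$ has $|\mathcal G|$ vertices. Their normal cones are $g\,\mathcal C(p)$, $g\in\mathcal G$, where

$$
\mathcal C(p)=\{\ell:\langle p,\ell\rangle\ge\langle gp,\ell\rangle\text{ for all }g\in\mathcal G\}.
$$

The point $p$ is interior to $\mathcal C(p)$. The normal cones at the vertices of a sum of two polytopes are the full-dimensional intersections of those of the summands. Since $\mathcal Y$ has at most $|\mathcal G|$ vertices, all vectors with distinct entries give the same collection of cones. In particular, $\mathcal C(p')=\mathcal C(p)$ for all $p'$ near $p$.

Suppose that $\mathcal C(p)$ and $g\,\mathcal C(p)$ share a facet. This facet is orthogonal to $p'-gp'$ for every $p'$ near $p$, so $I-g$ has rank one. That rank equals $\alpha$ minus the number of cycles of $g$, so $g$ is a transposition.

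Any two of the cones are joined by a chain in which consecutive cones share a facet. Hence these transpositions generate $\mathcal G$. View them as the edges of a graph on $A$. The group they generate consists of all permutations that preserve each connected component. Thus $\Pi$ is a ranking family. □

## B Appendix: Proof of Theorem 3(b)

Write symbols and residuals as $\pm1$. A hard front end outputs $z_t=s_tx_t$, where the sign $s_t$ is chosen before $x_t$. We construct a random sequence and a source determined by it, both independent of the front end's random bits. It suffices to bound the expected excess length.

Let the first $\nu=\lceil\ln^3n\rceil$ symbols be fair bits. For $c\in\{+,-\}$, let $X_c$ and $Z_c$ be the sums of the $x_t$ and of the $z_t$ that occur in context $c$ during this segment. Let $\sigma_c$ be the sign of $X_c$, with $\sigma_c=1$ if $X_c=0$.

The remaining symbols are emitted by the source $T$ with $p(\sigma_c|c)=\frac34$, which has $k'=1$. Thus $x_t=\sigma_{x_{t-1}}\xi_t$, where the $\xi_t$ are i.i.d. signs with mean $\frac12$. Let $W_c$ be their sum in context $c$, and let $W=W_++W_-$. With $\kappa=\frac12\ln\frac{16}3$ and $\lambda=\frac12\ln3$,

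$$
-\ln P_T(x^n)=\kappa n-\lambda(W+|X_+|+|X_-|).\tag{B.1}
$$

Consider $K$ signs whose sum has absolute value at most $I$. Their KT code length is at least

$$
\kappa K-\lambda I-C\frac{(I-K/2)^2}K+\tfrac12\ln K-C.\tag{B.2}
$$

To see this, note that by Stirling's formula the length is at least $K$ times the empirical entropy, plus $\frac12\ln K-C$. For $I\le K$, that entropy is at least the entropy of the frequency $(1+I/K)/2$. The latter equals $\kappa-\lambda I/K$ minus its divergence from $\frac34$, and the divergence is at most the $\chi^2$ distance. For $I>K$, use the fact that (B.2) decreases in $I$.

In the second segment, $z_t=s_t'\xi_t$, where $s_t'$ is determined before $\xi_t$. For a given context and a given value of $s_t'$, the corresponding $\xi_t$ form an initial part of an i.i.d. sequence with positive mean. The minimum of its partial sums has geometric tails. Hence there is $Y\ge0$, with $EY^2=O(1)$, such that

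$$
\Big|\sum_{t\le n:\,x_{t-1}=c}z_t\Big|\le W_c+|Z_c|+Y,\qquad\Big|\sum_{t\le n}z_t\Big|\le W+|Z_++Z_-|+Y.
$$

Apply (B.2) with these bounds at the two leaves and at the root. Each context occurs at least $n/10$ times, except on an event of exponentially small probability. That event can be ignored, since all the code lengths are $O(n)$. The variables $\xi_t-\frac12$ are martingale differences and $\nu^2=o(n)$, so the quadratic terms in (B.2) have bounded means.

The CTW length is at least the smaller of the root length and the sum of the leaf lengths. Subtracting (B.1), the expected excess is at least

$$
\lambda\sum_cE\big(|X_c|-|Z_c|\big)+E\min\Big\{\ln n,\ \tfrac12\ln n+\lambda\big(|Z_+|+|Z_-|-|Z_++Z_-|\big)\Big\}-O(1).\tag{B.3}
$$

In the first segment, the residuals in the two contexts are initial parts of two independent sequences of fair signs. The same is true of the symbols. Each context occurs $\nu/2+O(\nu^{0.6})$ times, except with probability $\exp(-\Omega(\nu^{0.2}))$. By Doob's maximal inequality, each $Z_c$ or $X_c$ then differs from the sum of the first $\lfloor\nu/2\rfloor$ terms of its sequence by $O(\nu^{0.3})=o(\ln n)$ in mean.

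The first term in (B.3) is therefore $o(\ln n)$. Moreover, $(Z_+,Z_-)/\sqrt\nu$ converges in law to a pair of independent, centered, non-degenerate Gaussians. Since $\sqrt\nu/\ln n\to\infty$, with probability tending to $\frac12$ the two sums have opposite signs and both exceed $\ln n$ in absolute value. The minimum in (B.3) then equals $\ln n$, and it is always at least $\frac12\ln n$. Thus (B.3) is at least $(\frac34-o(1))\ln n$. □
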